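# How close to normal can a von Mises or U-statistic be? The exact order of the reverse Berry–Esseen bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a von Mises or U-statistic of fixed degree in $n$ i.i.d. observations, with square integrable terms, standardized to have mean 0 and variance 1. Let $\Delta$ be its Kolmogorov distance to the normal law and $\varepsilon$ the truncated Lyapunov ratio of its linear part, and assume that $\varepsilon\ge Cn^{-1/2}$. For sums, Hall and Barbour showed that $\Delta\ge c\varepsilon^2$. We show that no power of $\varepsilon$ is a lower bound in degree 2. For one explicit quadratic kernel we construct distributions, depending on $n$, for which $\varepsilon$ has any prescribed order between $n^{-1/2}$ and a small constant, while $\Delta\le\exp\{-c/\varepsilon^2\}$. We also prove that $\Delta\ge\exp\{-C/\varepsilon^2\}$ for every such statistic, with $C$ depending only on the degree.

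*Key words and phrases:* U-statistics, von Mises statistics, Berry–Esseen bound, lower bounds, infinitely divisible distributions.

*A.M.S. classification:* 62E20, 60F05.

## 1 Introduction and results

Let $X_1,\dots,X_n$ be i.i.d. random variables with values in a measurable space, and let $1\le m\le n$. We study statistics

$$\mathbb T=\mathbb T_1+\dots+\mathbb T_m,\qquad \mathbb T_k=\sum_{j_1<\dots<j_k}h_k(X_{j_1},\dots,X_{j_k}),\qquad \mathbb E\,\mathbb T^2=1. \tag{1}$$

The kernels $h_k$ are symmetric and square integrable, and have mean zero in each argument. By Hoeffding's decomposition, any von Mises or U-statistic of degree at most $m$, with square integrable terms and positive variance, takes this form after standardization. The kernels and the law of $X_1$ may depend on $n$. Write $T_j:=h_1(X_j)$ and

$$\beta:=n\,\mathbb E|T_1|^3,\qquad \varepsilon:=n\,\mathbb E\min\{T_1^2,|T_1|^3\},$$

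$$\delta:=\mathbb E(\mathbb T-\mathbb T_1)^2,\qquad \kappa:=\binom n2\mathbb E\,T_1T_2\,h_2(X_1,X_2).$$

Let $\Phi$ be the standard normal distribution function, and let

$$\Delta:=\sup_x|\mathbb P(\mathbb T\le x)-\Phi(x)|.$$

For $m=2$, Alberink and Bentkus (2001) proved that

$$\Delta\ll\beta+\delta+|\kappa|. \tag{2}$$

They also showed that $|\kappa|$ can be dropped if $\Phi$ is corrected by a term $b\,\Phi'''$ with $|b|=|\kappa|\le1$. Thus the quadratic part adds little to the classical error bound for the linear part. We ask how much of the error it can remove.

For sums, the Berry–Esseen inequality can be reversed at the cost of a square. The theorem of Hall and Barbour (1984) implies that

$$\varepsilon^2\le n\,\mathbb E\min\{T_1^2,T_1^4\}\ll\Delta+n^{-1}\qquad\text{if } m=1. \tag{3}$$

Our main result shows that degree 2 behaves very differently. For $x,y\in\mathbb R^3$ let

$$H(x,y):=\frac{(11-7x_1)y_2+(11-7y_1)x_2+\sqrt{40}\,(x_3+y_3)}{2\sqrt{56}},\qquad \mathbb M:=\frac1{n^2}\sum_{j,k=1}^nH(X_j,X_k). \tag{4}$$

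**Theorem 1.** *There are absolute constants $\lambda_0,c>0$ with the following property. For every $\lambda\ge\lambda_0$ and every $n\ge\lambda$ there is a law of $X_1$ on $\mathbb R^3$, with all moments finite, such that the standardized von Mises statistic* (4) *satisfies*

$$\varepsilon\asymp\beta\asymp\lambda^{-1/2},\qquad \delta\asymp\lambda^{-1},\qquad \kappa=0,\qquad\text{and}\qquad \Delta\le e^{-c\lambda}.$$

If $n/\lambda$ is large, then by (3) the standardized linear part of this statistic is at distance at least $c/\lambda$ from $\Phi$. Adding a quadratic part of rank two reduces the distance to $e^{-c\lambda}$. The right side of (2) is of order $\lambda^{-1/2}$.

The next theorem shows that no statistic of fixed degree does better, even when the correction of Alberink and Bentkus is allowed. Put

$$\Gamma:=\min_{|b|\le1}\ \sup_x|\mathbb P(\mathbb T\le x)-\Phi(x)-b\,\Phi'''(x)|\ \le\ \Delta .$$

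We measure the influence of a single observation by

$$\rho:=n\,\mathbb E\,\psi(D),\qquad D:=\mathbb T-\mathbb E(\mathbb T\mid X_2,\dots,X_n),\qquad \psi(x):=\frac{x^4}{1+x^2}.$$

For $2\le k\le m$ we also put

$$\omega_k:=n^{k/2}\sup\big\{\mathbb E\,h_k(X_1,\dots,X_k)\,u_1(X_1)\cdots u_k(X_k):\ \mathbb E\,u_i^2(X_1)\le1\big\}.$$

Note that $|\kappa|\le\omega_2$.

**Theorem 2.** *Let $\Lambda:=n^{-1}+1/\log(1/\Gamma)$, the second term being 0 if $\Gamma=0$. Every statistic* (1) *satisfies*

$$\varepsilon^2\le2\rho\le C_m\Lambda\qquad\text{and}\qquad \omega_k^2\le C_m\Lambda^{k-1},\quad 2\le k\le m,$$

*where $C_m$ depends only on $m$.*

Theorem 2 does not require the non-linear part to be small. Together, the two theorems determine the order of the logarithm of the smallest possible error. Let $\Delta_{n,m}(x)$ be the infimum of $\Delta$ over all statistics (1) with $\varepsilon\ge x$.

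**Corollary 3.** *Let $m\ge2$. There are constants $C_m$ and $c>0$, the latter absolute, such that*

$$\exp\{-C_m/x^2\}\le\Delta_{n,m}(x)\le\exp\{-c/x^2\}\qquad\text{for}\qquad C_mn^{-1/2}\le x\le c.$$

The following elementary estimate shows how large a quadratic part this effect needs.

**Proposition 4.** *If $m=2$, then $\varepsilon^2\ll\delta+n^{-1}+\Delta\sqrt{\log(e/\Delta)}$.*

Hence, for $\varepsilon\ge Cn^{-1/2}$, the bound of Hall and Barbour survives up to a logarithm as long as $\delta\le c\varepsilon^2$. In Theorem 1 we have $\delta\asymp\varepsilon^2$, so the quadratic part there has the smallest possible order.

The upper bounds in this area are by now well understood. Bentkus, Jing and Zhou (2009) extended the corrected approximation to every fixed degree with a logarithmic loss. Jing, Liu, Wang and Zhou (2026) removed that loss. The lower bounds in the latter paper, in Bentkus, Götze and Zitikis (1994), and in Bentkus and Götze (1995) concern the worst case: they exhibit particular statistics with a large error. Theorem 2 applies to every statistic (1).

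Lower bounds in the spirit of Hall and Barbour were obtained for U-statistics by Maesono (1988), and Proposition 4 is a simple estimate of that type. We know of no earlier example like Theorem 1, nor of a lower bound of the exact order given by Corollary 3. The scale $(\log 1/\Delta)^{-1/2}$ also occurs in Sapogov's (1951) stability estimate for Cramér's theorem, which Maloshevskii (1968) proved sharp. There the two components are independent, whereas the construction below relies on the dependence between $\mathbb T_1$ and $\mathbb T_2$.

The kernel (4) is a relative of the Student-type kernel in Example 8 of Alberink and Bentkus (2001). We let the sample mean be an infinitely divisible vector $(A,Y)\in\mathbb R\times\mathbb R^2$ with $A$ gamma distributed. If $Y$ were conditionally normal with variance $A$, then $\mathbb M$ would be conditionally normal with variance $v(A)$, where $v$ is a cubic with a local maximum at $\mathbb EA$. To cancel the remaining randomness of $v(A)$, we divide the $2j$-th conditional moments of $Y$ by $\mathbb E\,v(A)^j$, for all $j\le c\lambda$ and up to an exponentially small error.

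The difficulty is to do this while keeping the Lévy measure positive. The moments and the Lévy measure are related by the Markov–Krein correspondence, see Cifarelli and Regazzini (1990) and Kerov (1998). We obtain positivity from a zero-free half-plane of a generating function. The proof of Theorem 2 quantifies the classical fact that many jumps of one sign create tails heavier than the normal ones, cf. Horn (1972).

**Notation.** We write $a\ll b$ for $a\le Cb$, and $a\asymp b$ for $a\ll b\ll a$. The positive constants $c,C$ may change from line to line. They are absolute, except in Lemma 5 and the proof of Theorem 2, where they may depend on $m$. By $[x]$ we denote the integer part of $x$, and $(\lambda)_j:=\lambda(\lambda+1)\cdots(\lambda+j-1)$. The function $\psi$ is convex and satisfies

$$\tfrac12\min\{x^2,x^4\}\le\psi(x)\le\min\{x^2,x^4\},\qquad \psi(ax)\le a^4\psi(x)\quad(a\ge1). \tag{5}$$

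## 2 Proof of the lower bounds and of the corollary

Put $N:=[n/m]$ and $p:=\min\{N,\frac14\log(1/\Gamma)\}$, so that $1/p$ is at most a constant depending on $m$ times $\Lambda$. We always have $\rho\le n\,\mathbb ED^2\le m$ and $\omega_k^2\le n^k/\binom nk\le k^k$. In proving Theorem 2 we may therefore assume that $p$ is large. Introduce the norm

$$\|W\|_*:=\inf\{\|W'\|_\infty+e^p\|W''\|_2:\ W=W'+W''\}.$$

Conditional expectations are contractions in this norm. Fix disjoint blocks $I_1,\dots,I_m\subset\{1,\dots,n\}$ of size $N$, with $1\in I_1$, and let

$$B_k:=\sum_{j_1\in I_1}\dots\sum_{j_k\in I_k}h_k(X_{j_1},\dots,X_{j_k}).$$

**Lemma 5.** *For large $p$ we have $\|B_k\|_*\ll\sqrt p$, $1\le k\le m$.*

*Proof.* Since $\Phi'''$ is even, $|\mathbb P(|\mathbb T|>y)-2\Phi(-y)|\le2\Gamma$ for all $y\ge0$. Integrate this against $2y\,dy$ over $[0,x]$ with $x=3\sqrt p$. As $\mathbb T$ and $\Phi$ have the same second moment, we obtain

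$$\mathbb E(|\mathbb T|-x)_+^2\le\mathbb E(\mathbb T^2-x^2)_+\le2e^{-x^2/2}+2x^2\Gamma\le e^{-2p}.$$

Truncation at level $x$ therefore gives $\|\mathbb T\|_*\le3\sqrt p+1$.

Average $\mathbb E(\mathbb T\mid X_j,\,j\in J)$ over a random set $J$ which contains each index independently with probability $\theta$. The result is $\sum_k\theta^k\mathbb T_k$, so this sum has norm at most $\|\mathbb T\|_*$. Taking $\theta=1/m,2/m,\dots,1$ and inverting the Vandermonde system, we get $\|\mathbb T_k\|_*\ll\sqrt p$. The lemma now follows from the inclusion–exclusion formula

$$B_k=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\,\mathbb E\Big(\mathbb T_k\Bigm|X_j,\ j\in\bigcup_{i\in S}I_i\Big).\qquad\square$$

**Lemma 6.** *Let $\eta_1,\dots,\eta_N$ be i.i.d., symmetric and square integrable, with sum $S$. Let $3\le p\le N$, $K\ge1$ and $y=K\sqrt p$. Then*

$$N\,\mathbb E\,\psi(\eta_1)\ll K^4p^{-1}(1+\mathbb ES^2)+e^pQ,\qquad\text{where }Q:=\mathbb E(|S|-y)_+^2 .$$

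*Proof.* If $\mathbb P(S>2y)>e^{-p}$, then $y^2\le e^pQ$, and

$$N\,\mathbb E\,\psi(\eta_1)\le\mathbb ES^2\le2y^2+2Q\le4e^pQ.$$

So assume that $\mathbb P(S>2y)\le e^{-p}$.

For an integer $1\le k\le p/3$, put $x_k:=2y/k$ and $q_k:=\mathbb P(|\eta_1|>x_k)$. Take $k$ disjoint groups of $[N/k]$ indices. Each group contains a term of modulus larger than $x_k$ with probability at least

$$1-e^{-Nq_k/(2k)}\ge\tfrac14\min\{1,Nq_k/k\}.$$

Condition on the moduli and, if all groups contain such a term, select one from each. With conditional probability at least $2^{-k-1}$, the selected terms are positive and the others have a non-negative sum. In that case $S>2y$. Hence

$$e^{-p}\ge\big(\tfrac1{16}\min\{1,Nq_k/k\}\big)^k.$$

Since $16e^{-3}<1$, it follows that $Nq_k\le16ke^{-p/k}$.

Let $k$ run through the powers of two not exceeding $p/3$, the largest being $k_0$. The intervals $(x_k,2x_k]$ cover $(x_{k_0},4y]$, so

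$$N\,\mathbb E\,\psi(\eta_1)\,\mathbb I\{|\eta_1|\le4y\}\le x_{k_0}^2\mathbb ES^2+\sum_k(2x_k)^4Nq_k\ll\frac{K^4}p\Big(\mathbb ES^2+\sum_k(p/k)^3e^{-p/k}\Big).$$

The last sum is bounded. For the remaining values of $\eta_1$, Jensen's inequality conditionally on the moduli gives

$$\tfrac12N\,\mathbb E\,\eta_1^2\,\mathbb I\{|\eta_1|>4y\}\le\mathbb E\Big(\sum_j\eta_j^2-8y^2\Big)_+\le\mathbb E(S^2-8y^2)_+\le4Q.\qquad\square$$

*Proof of Theorem 2.* We have $T_1=\mathbb E(D\mid X_1)$ and $n\,\mathbb ET_1^2\le1$. The inequalities of Cauchy–Schwarz and Jensen, with (5), give

$$\varepsilon^2\le2n\,\mathbb E\,\psi(T_1)\le2\rho. \tag{6}$$

To bound $\rho$, fix $k$ and write $B_k=\sum_{j\in I_1}\zeta_j$, where $\zeta_j$ collects the terms with $j_1=j$. Given the observations outside $I_1$, the $\zeta_j$ are i.i.d. and centered. Let $\zeta_j'$ be obtained by replacing the observations in $I_1$ by independent copies, and put $S:=\sum_{j\in I_1}(\zeta_j-\zeta'_j)$.

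We have $\mathbb ES^2\le2$. By Lemma 5, $\|S\|_*<y:=K\sqrt p$ for some $K=K(m)\ge1$, so that $\mathbb E(|S|-y)_+^2\le y^2e^{-2p}$. Apply Lemma 6 conditionally and take expectations. This gives

$$N\,\mathbb E\,\psi(\zeta_1)\le N\,\mathbb E\,\psi(\zeta_1-\zeta_1')\ll p^{-1}+pe^{-p}\ll p^{-1}.$$

Now $D=D_1+\dots+D_m$, where $D_k$ is the sum of the terms of $\mathbb T_k$ which involve $X_1$. The average of $\zeta_1$ over all permutations of $X_2,\dots,X_n$ equals $N^{k-1}\binom{n-1}{k-1}^{-1}D_k$. Convexity and (5) yield $\mathbb E\,\psi(D_k)\ll\mathbb E\,\psi(\zeta_1)$. Summing over $k$, again by convexity and (5), we get $\rho\ll1/p$.

It remains to bound $\omega_k$. Splitting the $u_i$ into positive and negative parts, we may assume that $u_i\ge0$. With $\theta:=\sqrt{p/(mN)}\le1$, let

$$W:=\prod_{i=1}^k\prod_{j\in I_i}\big(1+\theta\,(u_i(X_j)-\mathbb E\,u_i(X_j))\big).$$

Then $W\ge0$, $\mathbb EW=1$ and $\mathbb EW^2\le(1+\theta^2)^{kN}\le e^p$. Hence $|\mathbb E\,B_kW|\le\|B_k\|_*\ll\sqrt p$. On the other hand,

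$$\mathbb E\,B_kW=(N\theta)^k\,\mathbb E\,h_k(X_1,\dots,X_k)\,u_1(X_1)\cdots u_k(X_k),$$

and $N\theta\asymp\sqrt{np}$. Thus $\omega_k^2\ll p^{1-k}$. $\square$

*Proof of Corollary 3.* If $\varepsilon\ge x$ and $nx^2$ is large enough, the term $n^{-1}$ in Theorem 2 can be absorbed in the left side. This gives $\log(1/\Delta)\le\log(1/\Gamma)\le C_m/x^2$.

For the upper bound, let $c_0>0$ be such that $\varepsilon\ge c_0\lambda^{-1/2}$ in Theorem 1, and take $\lambda=c_0^2/x^2$. With suitable constants in the range of $x$, we have $\lambda_0\le\lambda\le n$. $\square$

*Proof of Proposition 4.* We may assume that $n$ is large. Put $\rho_1:=n\,\mathbb E\,\psi(T_1)$ and $\varphi:=\mathbb Ee^{iT_1}$, so that $|\varphi-1|\le1/(2n)$. Since $\cos x-1+x^2/2\gg\psi(x)$,

$$n\log|\varphi|=n(\operatorname{Re}\varphi-1)+O(n^{-1})\ge-\tfrac12+c\rho_1-Cn^{-1}.$$

Taylor's formula in $\mathbb T_2$ gives

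$$\mathbb Ee^{i\mathbb T}=\varphi^n+i\varphi^{n-2}\binom n2\mathbb E\,h_2(X_1,X_2)(e^{iT_1}-1)(e^{iT_2}-1)+O(\delta).$$

By the Cauchy–Schwarz inequality and $|e^{ix}-1-ix|^2\ll\psi(x)$, this equals

$$\varphi^n(1-i\kappa)+O\big(\delta+\sqrt{\delta\rho_1}+n^{-1}\big).$$

As $|1-i\kappa|\ge1$, we conclude that $\rho_1\ll|\mathbb Ee^{i\mathbb T}-e^{-1/2}|+\delta+n^{-1}$.

For $x\ge1$, integration by parts on $[-x,x]$ shows that $|\mathbb Ee^{i\mathbb T}-e^{-1/2}|\ll x\Delta+e^{-x^2/2}$. Take $x^2=2\log(e/\Delta)$ and use (6). $\square$

## 3 Examples

The first example explains the form of Theorem 2. The second contains the distributions used for Theorem 1.

**Example 7.** If $\mathbb T=\mathbb T_1$ and the $T_j$ are normal, then $\Delta=0$ and $\varepsilon\asymp n^{-1/2}$. So the term $n^{-1}$ in $\Lambda$ is needed. Now add to each $T_j$ an independent symmetric variable with very small variance and infinite third absolute moment, and standardize again. Then $\beta=\infty$ while $\Delta$ is arbitrarily small. So a lower bound has to use a truncated ratio such as $\varepsilon$.

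**Example 8.** Let $n\ge\lambda\ge\lambda_0$, and let $g$ be a probability density on $(0,\infty)$ with

$$\tfrac12e^{-r}\le g(r)\le2e^{-r}. \tag{7}$$

Let $W$ be a rotation invariant random vector in $\mathbb R^2$ such that $|W|^2/2$ has density $g$. The choice $g(r)=e^{-r}$ gives the standard normal law. Hence, for $z\in\mathbb R^2$,

$$\mathbb E\langle z,W\rangle^{2j}=(2j-1)!!\,|z|^{2j}\,\frac{b_j}{\lambda},\qquad\text{where}\quad b_j:=\frac\lambda{j!}\int_0^\infty r^jg(r)\,dr\in[\lambda/2,\,2\lambda]. \tag{8}$$

Let $\nu$ be the image of the measure $\lambda a^{-1}e^{-a}\,da\otimes\mathbb P(W\in dw)$ on $(0,\infty)\times\mathbb R^2$ under the map

$$(a,w)\mapsto\big(a/\lambda,\ \sqrt{a/\lambda}\;w\big).$$

Since $\int|x|\,\nu(dx)<\infty$, there is a Lévy process in $\mathbb R^3$ which has Lévy measure $\nu$ and equals the sum of its jumps. Let $X_j$ be $n$ times its increment over $((j-1)/n,\,j/n]$. The $X_j$ are i.i.d. and have all moments.

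The sample mean $(A,Y)\in\mathbb R\times\mathbb R^2$ is the value of the process at time 1, and $\lambda A$ has the standard gamma law with shape $\lambda$. The statistic (4) equals

$$\mathbb M=\langle z(A),Y\rangle,\qquad z(a):=\frac{(11-7a,\ \sqrt{40})}{\sqrt{56}}.$$

Its law is symmetric and does not depend on $n$. Put

$$v(a):=a\,|z(a)|^2=1-\tfrac18(a-1)^2(8-7a), \tag{9}$$

and define numbers $\bar w_j$ by

$$\exp\Big\{\sum_{j\ge1}b_j\frac{x^j}j\Big\}=\sum_{j\ge0}\frac{(\lambda)_j}{j!}\,\bar w_j\,x^j. \tag{10}$$

**Lemma 9.** *In Example 8 we have*

$$\mathbb E\,\mathbb M^{2j}=(2j-1)!!\;\bar w_j\,\mathbb E\,v(A)^j,\qquad j\ge0, \tag{11}$$

$$|\mathbb Ee^{it\mathbb M}|\le\big(1+t^2/(3\lambda)\big)^{-\lambda/2},\qquad t\in\mathbb R. \tag{12}$$

*If $\lambda_0$ is large enough, the standardized statistic satisfies $\varepsilon\asymp\beta\asymp\lambda^{-1/2}$, $\delta\asymp\lambda^{-1}$ and $\kappa=0$.*

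*Proof.* Let $\theta\ge0$, $|z|\le1$ and $x:=|z|^2/(2+2\theta)$. By (8),

$$\begin{aligned}\log\mathbb E\,e^{-\theta\lambda A+\sqrt\lambda\langle z,Y\rangle}&=\lambda\int_0^\infty\big(e^{-\theta a}\,\mathbb Ee^{\sqrt a\langle z,W\rangle}-1\big)\frac{e^{-a}}a\,da\\&=-\lambda\log(1+\theta)+\sum_{j\ge1}b_j\frac{x^j}j .\end{aligned}$$

Exponentiate and compare the terms of degree $2j$ in $z$. Since $(\lambda)_j(1+\theta)^{-\lambda-j}=\mathbb E\,e^{-\theta\lambda A}(\lambda A)^j$, uniqueness of Laplace transforms gives

$$\mathbb E\big(\langle z,Y\rangle^{2j}\mid A\big)=(2j-1)!!\;\bar w_j\,A^j|z|^{2j}.$$

Both sides are polynomials in $z$, so we may substitute $z=z(A)$. This proves (11).

By (7), the law of $W$ dominates one half of the standard normal law. Splitting $\nu$ accordingly, we write $(A,Y)$ in distribution as a sum of independent vectors $(A',Y')$ and $(A'',Y'')$. Here $\lambda A'$ is gamma with shape $\lambda/2$, and given $A'$ the coordinates of $Y'$ are independent $N(0,A')$. Condition on $A',A'',Y''$ and use $|z(A)|^2\ge5/7$. We get $|\mathbb Ee^{it\mathbb M}|\le\mathbb Ee^{-t^2A'/3}$, which is (12).

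For the last statement write $X_j/n=(n^{-1}+a_j,\mu_j,\mu_j')$. Then $\mathbb Ea_j=0$, and by symmetry $\mathbb E\mu_j=\mathbb E\mu_j'=\mathbb E\,a_j\mu_j=0$. The Hoeffding decomposition of $\mathbb M$ is therefore

$$\mathbb M=\sum_j\xi_j-\frac7{\sqrt{56}}\sum_{j<k}(a_j\mu_k+a_k\mu_j),\qquad \xi_j:=\frac{4\mu_j+\sqrt{40}\,\mu_j'-7a_j\mu_j}{\sqrt{56}}.$$

The cumulants of $X_1/n$ are the moments of $\nu$ divided by $n$. Thus, for each fixed $i$, the cumulant of order $2i$ of $\mu_1$ is $\asymp\lambda^{1-i}/n$, and the odd cumulants vanish. The cumulant of order $i\ge2$ of $a_1$ is $(i-1)!\,\lambda^{1-i}/n$. Since $n\ge\lambda$, it follows that

$$n\,\mathbb E\mu_1^{2i}\asymp\lambda^{1-i},\qquad n\,\mathbb Ea_1^{2i}\asymp\lambda^{1-2i},\qquad 1\le i\le6.$$

By Cauchy–Schwarz, $n\,\mathbb E(a_1\mu_1)^{2i}\ll\lambda^{1-3i}$ for $i\le3$. By rotation invariance, $(4\mu_1+\sqrt{40}\,\mu_1')/\sqrt{56}$ has the law of $\mu_1$. Hence $n\,\mathbb E\xi_1^{2i}\asymp\lambda^{1-i}$ for $i=1,2,3$.

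The quadratic part has variance $\frac78n(n-1)\,\mathbb Ea_1^2\,\mathbb E\mu_1^2\asymp\lambda^{-1}$. Therefore $\mathbb E\,\mathbb M^2\asymp1$ and $\delta\asymp\lambda^{-1}$. The inequalities

$$(\mathbb E\xi_1^4)^{3/2}(\mathbb E\xi_1^6)^{-1/2}\le\mathbb E|\xi_1|^3\le(\mathbb E\xi_1^2\;\mathbb E\xi_1^4)^{1/2}$$

give $\beta\asymp\lambda^{-1/2}$. Also $0\le\beta-\varepsilon\le n\,\mathbb ET_1^4\ll\lambda^{-1}$. Finally $\mathbb E\,a_1\xi_1=0$ by symmetry, so $\kappa=0$. $\square$

## 4 Proof of Theorem 1

We work within Example 8, with $\lambda$ sufficiently large. In view of (11), we look for a density $g$ which satisfies (7) and for which $\bar w_j\,\mathbb E\,v(A)^j$ is exponentially close to 1 for all $j\le c\lambda$. Note that the law of $A$ does not depend on $g$.

### 4.1 The reciprocals of the moments of $v(A)$

Let $\tau_0(dt):=(4\sqrt\pi)^{-1}t^{-3/2}e^{-4t}\,dt$ on $(0,\infty)$. Then

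$$(1+s/4)^{1/2}=1+\int_0^\infty(1-e^{-st})\,\tau_0(dt),\qquad s>-4. \tag{13}$$

**Lemma 10.** *There are an absolute constant $c_1>0$ and a real signed measure $\tau_1$ on $[0,\infty)$, with $\int e^{2t}\,|\tau_1|(dt)\le\frac12$, such that the following holds. Put*

$$w(s):=1+\int_{[0,\lambda\log2]}(1-e^{-st})\,\tau_0(dt)+\int_{[0,\lambda\log2]}e^{-st}\,\tau_1(dt),\qquad w_j:=\frac{w(j/\lambda)}{w(0)} .$$

*Then*

$$w_j\,\mathbb E\,v(A)^j=1+O(e^{-c\lambda}),\qquad 0\le j\le c_1\lambda. \tag{14}$$

*Proof.* The density of $A$ is $\lambda^\lambda e^{-\lambda}\Gamma(\lambda)^{-1}a^{-1}e^{-\lambda(a-1-\log a)}$, where $\Gamma(\lambda)$ is the gamma function. By (9),

$$x:=\operatorname{sign}(a-1)\sqrt{-\log v(a)}=(a-1)/\sqrt8+\cdots$$

is an analytic coordinate near $a=1$. In this coordinate $a-1-\log a=:I(x)=4x^2+O(x^3)$. Fix a small interval $|x|\le x_0$ on which $I(x)\ge3x^2$. Fix also a smooth function $0\le\chi\le1$ of $a$, which equals 1 near $a=1$ and is supported inside the corresponding neighbourhood of 1.

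In the coordinate $x$, the measure $\chi(a)\,\mathbb P(A\in da)$ has the density

$$2\gamma_\lambda\sqrt{\lambda/\pi}\;U(x),\qquad U(x):=J(x)e^{-\lambda I(x)}.$$

Here $J$ is smooth, supported in $(-x_0,x_0)$ and independent of $\lambda$, with $J(0)=1$. By Stirling's formula, $\gamma_\lambda\to1$. Substituting $t=\lambda x^2$, we get for $s\ge0$

$$f(s):=\mathbb E\,\chi(A)\,v(A)^{\lambda s}=\gamma_\lambda\frac2{\sqrt\pi}\int_0^\infty e^{-st}\,t^{-1/2}K(t)\,dt,$$

where $K(t):=\frac12(U(x)+U(-x))$ with $x=\sqrt{t/\lambda}$.

We have $K(0)=1$, $|K(t)|\ll e^{-3t}$, and $K(t)\to e^{-4t}$ as $\lambda\to\infty$. Moreover,

$$K'(t)=\frac{U'(x)-U'(-x)}{4\lambda x},\qquad U'=(J'-\lambda I'J)\,e^{-\lambda I}.$$

The terms with $I'$ contribute $O(e^{-3t})$ to $K'(t)$, and their contribution tends to $-4e^{-4t}$. The two terms with $J'$ together contribute

$$O\Big(\frac{x+\lambda x^3}{\lambda x}\,e^{-3t}\Big)=O\Big(\frac{1+t}\lambda\,e^{-3t}\Big),$$

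and they vanish unless $t\le\lambda x_0^2$. Hence $|K'(t)|\ll e^{-3t}$ and $K'(t)\to-4e^{-4t}$.

Put $\eta(t):=2(\pi t)^{-1/2}(K(t)-e^{-4t})$. The preceding bounds show that $\eta(0+)=0$, that $|\eta|+|\eta'|\ll t^{-1/2}e^{-3t}$, and that $\eta$ and $\eta'$ tend to zero pointwise. By dominated convergence,

$$\int_0^\infty e^{2t}(|\eta|+|\eta'|)\,dt\to0\qquad\text{as }\lambda\to\infty. \tag{15}$$

Consider the Laplace transforms of real signed measures $\tau$ on $[0,\infty)$ with finite norm $\int e^{2t}|\tau|(dt)$. They form a Banach algebra with unit. It contains $\ell(s):=(1+s/4)^{-1/2}$, which is the transform of $2(\pi t)^{-1/2}e^{-4t}$ and has norm $\sqrt2$.

Let $\alpha$ be the transform of $\eta+\eta'/4$. Since $\eta(0+)=0$, the transform of $\eta$ is $\ell^2\alpha$. Thus $f=\gamma_\lambda\,\ell\,(1+\ell\alpha)$, that is,

$$\frac{\gamma_\lambda}f=\frac1\ell-\frac\alpha{1+\ell\alpha}.$$

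By (15), the norm of $\alpha$ tends to zero. For large $\lambda$, the Neumann series therefore shows that $-\alpha/(1+\ell\alpha)$ is the transform of a measure $\tau_1$ of norm at most $\frac12$.

Now use (13) for $1/\ell$, and discard the parts of $\tau_0$ and $\tau_1$ beyond $\lambda\log2$. These have total variation $O(4^{-\lambda})$. As $0<f\le1$, we obtain

$$w(s)f(s)=\gamma_\lambda+O(4^{-\lambda}),\qquad s\ge0.$$

It remains to remove $\chi$. For $j\le\lambda$ we have $\mathbb EA^{6j}=(\lambda)_{6j}\lambda^{-6j}\le7^{6j}$, and hence $\mathbb E\,v(A)^{2j}\le C^j$. Chernoff's bound gives $\mathbb P(\chi(A)\ne1)\ll e^{-c\lambda}$. By Cauchy–Schwarz, if $c_1$ is small,

$$\mathbb E\,v(A)^j=f(j/\lambda)+O(e^{-c\lambda}),\qquad j\le c_1\lambda.$$

Since $w$ is bounded on $[0,1]$ uniformly in $\lambda$, it follows that $w(j/\lambda)\,\mathbb E\,v(A)^j=\gamma_\lambda+O(e^{-c\lambda})$. Dividing by the same relation for $j=0$ gives (14). $\square$

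### 4.2 The logarithm of the generating function

In analogy with (10), define real numbers $d_j$ by $d_0:=0$ and

$$\exp\Big\{\sum_{j\ge1}(\lambda+d_j)\frac{x^j}j\Big\}=\sum_{j\ge0}\frac{(\lambda)_j}{j!}\,w_j\,x^j. \tag{16}$$

**Lemma 11.** *Let $L:=\lambda/100\ge6$. There is a real function $\phi$ on $(0,\infty)$ such that*

$$|\phi(r)|\le6L\,e^{-r+r/L}\qquad\text{and}\qquad\int_0^\infty r^j\phi(r)\,dr=j!\,d_j\quad\text{for all }j\ge0 .$$

*Proof.* For small $|x|$ and $y=x/(1-x)$, the binomial series gives

$$\sum_{j\ge0}\frac{(\lambda)_j}{j!}\,e^{-jt/\lambda}x^j=(1-x)^{-\lambda}k_t(y),\qquad k_t(y):=\big(1+y(1-e^{-t/\lambda})\big)^{-\lambda}.$$

So the right side of (16) equals $(1-x)^{-\lambda}R(y)/R(0)$, where

$$R(y):=1+\int_{[0,\lambda\log2]}(1-k_t(y))\,\tau_0(dt)+\int_{[0,\lambda\log2]}k_t(y)\,\tau_1(dt).$$

Let $\operatorname{Re}y>-\frac32$ and $q:=e^{-t/\lambda}\in[\frac12,1]$. Then

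$$\operatorname{Re}\big(1+y(1-q)\big)\ge\tfrac12(3q-1)\ge q^2 .$$

Thus $k_t$ is analytic in this half-plane and $|k_t(y)|\le e^{2t}$. Also $1-k_t(y)=O(t)$ as $t\to0$, locally uniformly in $y$, so $R$ is analytic there as well. The measure $\tau_0$ is positive, and (13) with $s=-2$ yields

$$\operatorname{Re}R(y)\ge1+\int_0^\infty(1-e^{2t})\,\tau_0(dt)-\tfrac12=2^{-1/2}-\tfrac12>0 .$$

Now put $u=1/x$, so that $y=1/(u-1)$. The half-plane $\operatorname{Re}y>-\frac32$ corresponds to the domain $|u-\frac23|>\frac13$, including $u=\infty$. In this domain the function

$$F(u):=\log R\big(1/(u-1)\big)-\log R(0)$$

is analytic, with $|\operatorname{Im}F|<\pi/2$. By (16), $F(u)=\sum_{j\ge1}d_ju^{-j}/j$ near infinity.

Let $\mathcal C$ be the circle $|u-\frac23|=\frac13+L^{-1}$, whose radius is at most $\frac12$. Around each point of $\mathcal C$, the function $F$ maps a disc of radius $1/L$ into the strip $|\operatorname{Im}F|<\pi/2$. Schwarz's lemma therefore gives $|F'|\le2L$ on $\mathcal C$.

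On $\mathcal C$ we also have $|u|\ge\frac16$. Since $\mathcal C$ lies in the closed disc with diameter $[0,1+L^{-1}]$, we have $\operatorname{Re}(1/u)\ge1-L^{-1}$ there. Define

$$\phi(r):=-\frac1{2\pi i}\oint_{\mathcal C}u^{-1}e^{-r/u}F'(u)\,du .$$

This function is real because $F(\bar u)=\overline{F(u)}$, and the estimates on $\mathcal C$ give the stated bound. Finally, $\int_0^\infty r^ju^{-1}e^{-r/u}\,dr=j!\,u^j$, so that

$$\int_0^\infty r^j\phi(r)\,dr=-\frac{j!}{2\pi i}\oint_{\mathcal C}u^jF'(u)\,du=j!\,d_j.\qquad\square$$

### 4.3 Choice of the distribution

We take

$$g(r):=Z^{-1}\big(e^{-r}+\lambda^{-1}\phi(r)\,\mathbb I\{r\le L\}\big),$$

where $Z$ is the normalizing constant. For $r\le L$, Lemma 11 gives $\lambda^{-1}|\phi(r)|\le0.17\,e^{-r}$. Using $r^j/j!\le2^je^{r/2}$, we also have

$$\frac1{j!}\int_L^\infty r^j|\phi(r)|\,dr\le18L\,2^je^{-L/3}\ll e^{-c\lambda},\qquad 0\le j\le L/4. \tag{17}$$

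Since $\int_0^\infty\phi=0$, the case $j=0$ shows that $Z=1+O(e^{-c\lambda})$. Hence $g$ is a probability density satisfying (7), and Lemma 9 applies to it.

We may assume that $c_1\le1/400$. By (8), (17) and Lemma 11,

$$\lambda+d_j=b_j\big(1+O(e^{-c\lambda})\big),\qquad 1\le j\le c_1\lambda .$$

By (10), $\bar w_j$ is a polynomial in $b_1,\dots,b_j$, of degree at most $j$ and with non-negative coefficients. By (16), $w_j$ is the same polynomial in $\lambda+d_1,\dots,\lambda+d_j$. So $w_j/\bar w_j$ lies between $(1-Ce^{-c\lambda})^j$ and $(1+Ce^{-c\lambda})^j$. Combining this with (11) and (14), we find an absolute constant $c_2>0$ such that

$$\mathbb E\,\mathbb M^{2j}=(2j-1)!!\,\big(1+O(e^{-c_2\lambda})\big),\qquad 0\le j\le c_1\lambda. \tag{18}$$

### 4.4 Estimation of the characteristic function

Let $j_0:=[c_1\lambda]$, and define $t_0>0$ by $t_0^2:=\min\{c_2\lambda,\ j_0/e\}$, so that $t_0\asymp\sqrt\lambda$. Since $\mathbb M$ is symmetric, $\mathbb Ee^{it\mathbb M}=\mathbb E\cos t\mathbb M$. Expand the cosine with a remainder of order $2j_0$ and use (18). For $0\le t\le t_0$ this gives

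$$|\mathbb Ee^{it\mathbb M}-e^{-t^2/2}|\ll e^{-c_2\lambda}(e^{t^2/2}-1)+\frac{(t^2/2)^{j_0}}{j_0!}\le t^2e^{-c_2\lambda/2}+2^{-j_0}(t/t_0)^2 .$$

For $t\ge t_0$ we use (12), whose right side also bounds $e^{-t^2/2}$. The inversion formula now yields

$$\begin{aligned}\sup_x|\mathbb P(\mathbb M\le x)-\Phi(x)|&\le\frac1\pi\int_0^\infty|\mathbb Ee^{it\mathbb M}-e^{-t^2/2}|\,\frac{dt}t\\&\ll\lambda e^{-c_2\lambda/2}+2^{-j_0}+\int_{t_0/\sqrt\lambda}^\infty(1+s^2/3)^{-\lambda/2}\,\frac{ds}s\ \ll\ e^{-c\lambda}.\end{aligned}$$

Finally, $\mathbb E\,\mathbb M=0$, and $\mathbb E\,\mathbb M^2=1+O(e^{-c_2\lambda})$ by (18). Standardization therefore changes the distance to $\Phi$ by $O(e^{-c_2\lambda})$. After decreasing $c$ and increasing $\lambda_0$, we obtain $\Delta\le e^{-c\lambda}$. The statements about $\varepsilon$, $\beta$, $\delta$ and $\kappa$ are contained in Lemma 9, and Theorem 1 is proved. $\square$
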